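# A Short Proof of a Corrected Convergence Theorem for Batch Multistart

Claude

*Autonomous unpublished manuscript*

**Abstract**

Larson and Wild state that their batch multistart algorithm almost surely starts finitely many local optimization runs and identifies every local minimum. We show that both conclusions can fail under the published assumptions. We give a short, self-contained proof of both under one added hypothesis: each interior stationary point is either nondegenerate or recognized by the local method. The proof uses neither the convergence theorem for multilevel single linkage nor any descent property of the local method. It also lowers the requirement on the radius parameter from $\sigma>4$ to $\sigma>2$, and the constant 2 cannot be reduced.

## 1 Introduction

We consider the task of locating all local minimizers of

$$\underset{x\in\mathcal D}{\text{minimize}}\; f(x), \tag{1}$$

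where $\mathcal D\subset\mathbb R^n$ is a compact box with nonempty interior and $f$ is a $C^2$ function with finitely many local minimizers, all interior. The algorithm of Larson and Wild [4] divides batches of function evaluations between uniform sampling and local optimization runs. The main result of that paper [4, Theorems 2 and 3] is that, almost surely, finitely many runs are started and every local minimizer is found.

**Why a corrected statement?** The result cannot be proved exactly as printed, because it is false. For a polynomial in two variables with one degenerate saddle point, we show that the algorithm can start infinitely many runs and can miss a minimizer forever. We therefore add the hypothesis that every interior stationary point not recognized by the local method has a nonsingular Hessian. Our other hypotheses are those of [4], or weaker ones. We obtain both conclusions in every dimension and for every value $\sigma>2$ of the radius parameter.

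**Why is the proof simpler?** The argument in [4] first compares the algorithm with multilevel single linkage (MLSL) and imports the convergence theory of that method. It then constructs a ball around each minimizer on which $f$ increases with distance, argues that a worker is free when a sample arrives in the ball, and follows the resulting run by strict descent.

We need none of these steps. A single union bound shows that locally best sample points accumulate only at points that the local method recognizes, and each such point is closed off once a run comes near it. Hence finitely many runs start. If a minimizer were missed, the best sample point near it would eventually qualify to start one more. We never have to determine where that run would go.

Section 2 reviews earlier work and states the algorithm. Section 3 contains the whole convergence proof. Section 4, on which that proof does not depend, gives the counterexamples, and Section 5 concludes.

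## 2 Background

### 2.1 Previous analyses of multistart methods

MLSL is due to Rinnooy Kan and Timmer [8, 9]. They bound the number of runs by observing that about half of a small ball around a nonstationary point consists of better points. For $\sigma>4$, a union bound and the Borel–Cantelli lemma then apply [8, Theorem 8]. This estimate concerns points at a fixed distance from *all* stationary points; see also the version given by Jaiswal and Larson [2, Lemmas 1 and 2] for noisy objectives. The algorithm in [4] excludes only neighborhoods of known minimizers, so its saddle points are not covered.

Locatelli [6] weakens the assumptions of MLSL by modifying the algorithm, and Larson and Wild [5] analyze an asynchronous method. Locally best sample points are also studied in mode-seeking clustering [1, 3].

We borrow the half-ball observation from [8] and the association of each run with a sample point from [4]. Examining the best sample point near a minimizer is a familiar device in this literature. The geometric subsequences and the second-moment calculation below are standard tools for random geometric graphs [7]. No theorem from these works is assumed.

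### 2.2 Notation

Let $\mathcal X^*$ be the set of local minimizers of (1), and let $B(x;r)$ be the closed Euclidean ball. A point $y$ is *better* than $x$ if $f(y)<f(x)$. A run *visits* its starting point and each point that it evaluates. A stationary point is *degenerate* if its Hessian is singular.

We draw independent uniform points $\xi_1,\xi_2,\dots$ from $\mathcal D$ in advance, and the algorithm takes them in order. Before batch $k$, it knows the sample points $\mathcal S_k=\{\xi_1,\dots,\xi_{N_k}\}$, the set $\mathcal L_k$ of points evaluated by runs, and the set $\mathcal X_k^*$ of points identified by runs. The critical distance is $r_k=\rho(N_k)$, where

$$\frac{\operatorname{vol}B(0;\rho(t))}{\operatorname{vol}\mathcal D}=\frac{\sigma\log t}{t}. \tag{2}$$

The function $\rho$ decreases to zero on $[3,\infty)$. An *$r_k$-descent path* is a finite sequence in $\mathcal S_k\cup\mathcal L_k$ in which each point is better than, and within distance $r_k$ of, its predecessor.

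### 2.3 The batch algorithm

Fix tolerances $\mu,\nu>0$. A point of $\mathcal S_k$ is *eligible* if it satisfies all the (S) conditions in Table 1. A point of $\mathcal L_k$ is eligible if it satisfies all the (L) conditions.

**Table 1:** Conditions on a candidate starting point $\hat x$, labeled as in [4].

| Label | Condition |
|---|---|
| (S1), (L1) | No point of $\mathcal L_k\cap B(\hat x;r_k)$ is better than $\hat x$. |
| (S2), (L2) | No point of $\mathcal S_k\cap B(\hat x;r_k)$ is better than $\hat x$. |
| (S3), (L3) | $\hat x$ is unmarked. |
| (S4), (L4) | $\operatorname{dist}(\hat x,\partial\mathcal D)\ge\mu$. |
| (S5), (L5) | $\operatorname{dist}(\hat x,\mathcal X_k^*)\ge\nu$. |
| (L6), (L7) | $\hat x$ belongs to no active run and has not been ruled stationary. |
| (L8) | An $r_k$-descent path leads to $\hat x$ from some $s\in\mathcal S_k$ satisfying (S2)–(S5). |

**Algorithm 1** ([4, Algorithms 2 and 3]). There are finitely many workers, all of which sample in batch 0. In each batch $k\ge1$, some of them are designated *local workers*, and the workers are assigned in turn as follows.

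1. A worker that is not local evaluates a new sample point.
2. A local worker with an active run evaluates the next point of that run.
3. Any other local worker starts a run at a best eligible point $\hat x$. It marks $\hat x$ and, if $\hat x\in\mathcal L_k$, the point $s$ from (L8). If no point is eligible, it evaluates a new sample point.

As in [4], runs are not abandoned: if local workers are present in infinitely many batches, every run receives the evaluations that it requests.

## 3 A short convergence analysis

Our first three assumptions come from [4].

**Assumption 1.** *The function $f$ is twice continuously differentiable, and $\mathcal X^*$ is a finite subset of $\operatorname{int}\mathcal D$.*

**Assumption 2.** *There is a finite set $\mathcal Z$ of recognized points, with $\mathcal X^*\subseteq\mathcal Z\subset\mathcal D$, such that:*

- *(A) each run ends after finitely many evaluations and identifies only points of $\mathcal Z$;*
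- *(B) a run that visits a point at distance less than $\nu$ from $z\in\mathcal Z$ identifies $z$; and*
- *(C) each local minimizer is farther than $\mu$ from $\partial\mathcal D$ and farther than $\nu$ from the other points of $\mathcal Z$.*

The setting of [4] is $\mathcal Z=\mathcal X^*$. Parts (A) and (B) are then [4, Assumption 3(B,C)], as used in the proof of [4, Theorem 3]. Part (C) makes explicit the requirement there that $\mu$ and $\nu$ be sufficiently small. We drop the assumption of strict descent.

**Assumption 3.** *Local workers are present in infinitely many batches.*

The following hypothesis is the one that we add.

**Assumption 4.** *Every degenerate stationary point in $\operatorname{int}\mathcal D$ belongs to $\mathcal Z$.*

It holds with $\mathcal Z=\mathcal X^*$ whenever the stationary points other than minimizers are nondegenerate. It also holds, with no condition on Hessians, when there are finitely many stationary points and all are recognized.

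We begin with a fact about the samples alone. Call $\xi_i$, $i\le N$, an *$N$-leader* if none of $\xi_1,\dots,\xi_N$ is a better point in $B(\xi_i;\rho(N))$. Condition (S2) says that $\hat x$ is an $N_k$-leader.

**Lemma 1.** *Let $f$ be $C^2$ and $\sigma>2$. Let $K\subset\operatorname{int}\mathcal D$ be a compact set containing no local minimizer and no degenerate stationary point. Then, almost surely, $K$ contains no $N$-leader for all sufficiently large $N$.*

*Proof.* For $x\in K$ and small $r$, let $p(x,r)$ be the fraction of the volume of $B(x;r)$ occupied by points better than $x$. Fix $\beta<1/2$ and $q>1$ with $\beta\sigma>q$. Choose $\epsilon>0$ so that the cap $\{u\in B(0;1):u_1<-\epsilon\}$ fills a fraction $\beta$ of the unit ball. By Taylor's theorem, $f(x+h)\le f(x)+\nabla f(x)^Th+L\|h\|^2$ for a constant $L>0$. Hence

$$p(x,r)\ge\beta\quad\text{outside}\quad K_r=\{x\in K:\|\nabla f(x)\|<Lr/\epsilon\}.$$

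If $K$ has no stationary points, then $K_r$ is empty for small $r$. Otherwise, by nondegeneracy, $K$ has finitely many and $K_r$ lies within $O(r)$ of them, so $\operatorname{vol}K_r=O(r^n)$. None of them is a minimizer, so each has a negative Hessian eigenvalue. Near each one, therefore, $f$ is strictly concave along all directions in a fixed nonempty open cone $C=-C$. For nearby $x$ and small $h\in C$, at least one of $x\pm h$ is better than $x$. Thus there is a constant $\theta>0$ such that $p(x,r)\ge\theta$ on $K_r$ for all small $r$.

For large $t$, let $E_t$ be the event that $K$ contains an $N$-leader for some $N\in[t,qt]$, and put $r=\rho(qt)$. On $E_t$, some $\xi_i\in K$ with $i\le qt$ has no better point within distance $r$ among the first $\lceil t\rceil$ samples. Given $\xi_i=x$, this has probability at most

$$\Big(1-p(x,r)\frac{\sigma\log(qt)}{qt}\Big)^{t-1}=O\big(t^{-p(x,r)\sigma/q}\big),$$

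uniformly in $x$. We integrate over $K\setminus K_r$ and $K_r$ and sum over $i$. Since $r^n=O(\log t/t)$, we obtain

$$\mathbb P[E_t]=O\big(t^{1-\beta\sigma/q}\big)+O\big(t^{-\theta\sigma/q}\log t\big).$$

Both exponents are negative, so $\sum_j\mathbb P[E_{q^j}]<\infty$. The Borel–Cantelli lemma completes the proof. $\square$

Define the *source* of a run to be the sample point marked when the run starts. A source satisfies (S2)–(S5) at that moment. By (S3), different runs have different sources.

**Lemma 2.** *If $s$ is the source of a run started in batch $k$, then some run visits $B(s;r_k)$.*

*Proof.* This is clear if the run starts at $s$. Otherwise, the second point of the path in (L8) lies in $B(s;r_k)$ and is better than $s$. By (S2) it is not in $\mathcal S_k$, so it is in $\mathcal L_k$. $\square$

**Theorem 1.** *If Assumptions 1, 2, and 4 hold and $\sigma>2$, then Algorithm 1 almost surely starts finitely many runs.*

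*Proof.* Fix an outcome for which the conclusion of Lemma 1 holds with

$$K=\{x\in\mathcal D:\operatorname{dist}(x,\partial\mathcal D)\ge\mu,\ \operatorname{dist}(x,\mathcal Z)\ge\nu/2\},$$

and suppose that infinitely many runs start. Local workers are then present infinitely often, so every run ends. The sources are distinct, so $N_k\to\infty$ and $r_k\to0$.

By (S2), only finitely many sources lie in $K$. By (S4) and the finiteness of $\mathcal Z$, infinitely many sources are therefore at distance less than $\nu/2$ from a single $z\in\mathcal Z$. Apply Lemma 2 to one of them for which $r_k\le\nu/2$. Some run visits a point at distance less than $\nu$ from $z$, and hence identifies $z$. From then on, (S5) keeps every new source at distance at least $\nu$ from $z$, a contradiction. $\square$

We next show that the algorithm cannot stop starting runs while a minimizer is missing.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\sigma>0$. Almost surely, if Algorithm 1 starts finitely many runs, then it identifies every local minimizer within finitely many batches. In particular, if Assumption 4 also holds and $\sigma>2$, then almost surely $\mathcal X^*\subseteq\mathcal X_k^*$ for all large $k$.*

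*Proof.* Almost surely, the sequence $(\xi_i)$ is dense in $\mathcal D$ and avoids $\mathcal X^*$. Fix such an outcome with finitely many runs. Eventually all runs have ended and all workers sample, so $N_k\to\infty$ and $r_k\to0$.

Suppose that $x^*\in\mathcal X^*$ is never identified. It is a strict local minimizer, since sufficiently close points with the same value would be further local minimizers. Choose $0<\delta<\nu$ so that $x^*$ is the unique minimizer of $f$ on $B=B(x^*;\delta)$ and, using Assumption 2(C), every point of $B$ satisfies (S4) and (S5) at all times. By Assumption 2(B), no run visits $B$.

For large $k$, let $s_k$ be a best point of $\mathcal S_k\cap B$. Density gives $f(s_k)\to f(x^*)$, and hence $s_k\to x^*$. Eventually $B(s_k;r_k)\subset B$, so $s_k$ satisfies (S1) and (S2). Since $s_k\ne x^*$ and only finitely many points are ever marked, (S3) eventually holds too. Thus $s_k$ is eligible in every late batch. By Assumption 3, a run starts after the last one, a contradiction. The final assertion follows from Theorem 1. $\square$

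The first assertion uses (2) only through $\rho(N)\to0$. Neither proof depends on which eligible point is selected.

**Remark.** When $\mathcal Z=\mathcal X^*$, it suffices to impose Assumption 2(B) on starting points, provided that a minimizer ruled stationary counts as identified.

In Theorem 1, apply Lemma 1 with $1/m$ in place of $\nu/2$ for every $m\in\mathbb N$. A subsequence of sources then converges to a minimizer $z$. For small $\delta<\nu$, its late terms are better than every point of the shell $\delta/2\le\|x-z\|\le\delta$. Their descent paths cannot enter or cross this shell once $r_k\le\delta/2$, so their runs start within $\delta$ of $z$.

In Theorem 2, shrink $B$ so that runs visit no point of $B\setminus\{x^*\}$. For large $k$, (S1) can then fail at $s_k$ only if $x^*\in\mathcal L_k\cap B(s_k;r_k)$. In that case, the path $(s_k,x^*)$ makes $x^*$ eligible.

## 4 Counterexamples

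We now show that Assumption 4 cannot be omitted and that $\sigma$ cannot be taken below 2.

### 4.1 A problem with two minima

On $\mathcal D=[-2,5]\times[-1,1]$, let

$$f(x)=g(x_1)+x_2^2,\qquad g(t)=\int_0^t(u^2+c)(u+1)(u-3)(u-4)\,du. \tag{3}$$

We consider two cases:

- **Case I:** $c=0$ and any $\sigma>0$. The origin is a degenerate saddle point.
- **Case II:** $c=1$ and $0<\sigma<2$. All stationary points are nondegenerate.

In both cases the local minimizers are $a=(-1,0)$ and $b=(4,0)$. Started at $x$, our local method evaluates and identifies $a$ if $x_1\le3$, and $b$ otherwise, and then stops. The objective decreases along this single step, so the method is strictly descent. For $0<\mu,\nu\le1/2$, all the assumptions of [4] on the problem and the local method hold. So do our Assumptions 1 and 2, with $\mathcal Z=\{a,b\}$.

Let $U=\{x:\|x\|<1/2\}$, and let $Y_N$ be the number of $N$-leaders in $U$.

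**Lemma 3.** *In both cases, $Y_N\to\infty$ in probability.*

*Proof.* *Case I.* Fix $m\in\mathbb N$, and put $w=N^{-9/20}$ and $h=N^{-3/5}$. Consider one of the strips $[(i-1)w,iw)\times[-1,1]$, $1\le i\le m$. The number $M$ of the first $N$ samples that lie in it is binomial with mean $Nw/7\to\infty$. Given $M\ge2$, let $s$ be the one with the smallest $|x_2|$. Each of the following events has probability tending to one.

1. The point $s$ lies in $U$, since $mw\to0$ and $M\to\infty$ in probability.
2. The point $s$ is farther than $\rho(N)$ from both vertical sides of the strip, since its first coordinate is uniform and $\rho(N)/w\to0$.
3. Every other sample in the strip has $|x_2|\ge|s_2|+h$. Indeed, the two smallest of $M$ independent uniform values in $[0,1]$ differ by less than $h$ with probability $1-(1-h)^M\le Mh$, and $Nwh\to0$.

On the third event, the other samples in the strip have $x_2^2\ge s_2^2+N^{-6/5}$. The variation of $g$ over the strip is only $O(w^3)=O(N^{-27/20})$. For large $N$, therefore, $s$ is the best sample in the strip, and the first two events make it an $N$-leader in $U$. Applying this to all $m$ strips gives $\mathbb P[Y_N\ge m]\to1$.

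*Case II.* The gradient is bounded away from zero on $U$, so Taylor's theorem gives $p(x,r)=\tfrac12+O(r)$ uniformly there. Let $v(x)=p(x,\rho(N))\,\sigma\log N/N$ be the probability that a sample is a better point in $B(x;\rho(N))$. Since $\rho(N)\log N\to0$, we have, uniformly for $x,y\in U$,

$$(1-v(x))^{N-1}\sim N^{-\sigma/2},\qquad(1-v(x)-v(y))^{N-2}\sim N^{-\sigma}.$$

The first relation gives $\mathbb E Y_N\sim N^{1-\sigma/2}\operatorname{vol}U/\operatorname{vol}\mathcal D\to\infty$.

Pairs of samples more than $2\rho(N)$ apart have disjoint balls. By the second relation, they contribute at most $(1+o(1))(\mathbb EY_N)^2$ to $\mathbb E[Y_N(Y_N-1)]$. Closer pairs contribute $O(N^2\rho(N)^2N^{-\sigma/2})=O(\mathbb EY_N\log N)$. Hence $\operatorname{Var}Y_N=o((\mathbb EY_N)^2)$, and Chebyshev's inequality applies. $\square$

### 4.2 Results

**Theorem 3.** *In either case, run Algorithm 1 on (3) with two workers, the first of which always samples.*

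- *(A) If the second worker is always local, then almost surely infinitely many runs start.*
- *(B) For each $\eta\in(0,1)$, there is a deterministic schedule for the second worker that satisfies Assumption 3 and under which $b$ is never identified with probability at least $1-\eta$.*

*Proof.* Since $\mathcal L_k\subseteq\{a,b\}$, every unmarked $N_k$-leader in $U$ is eligible when $r_k\le1/2$.

(A) By Lemma 3, $Y_N$ is almost surely unbounded along both the even and the odd integers. If finitely many runs start, then $N_k$ eventually increases by two in each batch, so $Y_{N_k}$ is unbounded. Only finitely many points are marked. Eligible points therefore exist in arbitrarily late batches, and another run starts, a contradiction.

(B) By Lemma 3, we can choose $k_1<k_2<\cdots$ so that $M_j=2k_j-j+1$ satisfies $\rho(M_j)\le1/2$ and $\mathbb P[Y_{M_j}<j]\le\eta2^{-j}$. Make the second worker local in exactly the batches $k_j$. With probability at least $1-\eta$, we have $Y_{M_j}\ge j$ for all $j$.

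On this event, suppose inductively that a run started in each of the batches $k_1,\dots,k_{j-1}$. Then $N_{k_j}=M_j$, and only $j-1$ samples are marked. Hence $U$ contains an eligible point, and batch $k_j$ starts a run at a point that is at least as good.

From (3), $f<12$ on $U$, whereas $f(x)\ge f(b)=448/15+24c>12$ whenever $x_1>3$. Every run therefore starts with $x_1\le3$ and identifies $a$. $\square$

Case I with $\sigma>4$ contradicts [4, Theorems 2 and 3] as printed. Case II shows that the condition $r_k\to0$ in [4, Theorem 3] is insufficient even when every stationary point is nondegenerate.

## 5 Conclusion

For $C^2$ problems with finitely many minimizers, all interior, we proved under Assumptions 2–4 that the batch algorithm with $\sigma>2$ almost surely starts finitely many runs and finds every local minimizer. The proof consists of one estimate for independent samples and two short arguments by contradiction. Assumption 4 is absent from the published statement, and our examples show that some such restriction is required.

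We have not treated the boundary value $\sigma=2$. It would also be useful to determine which degenerate stationary points can safely go unrecognized.
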